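# Minimax Offline Imitation With a Linearly Separable Supplementary Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** When expert trajectories are scarce, a cheap supplementary dataset can help behavioral cloning (BC), provided that its good samples can be recognized. Li, Xu, Yu and Luo (2023a) assume that good and bad samples are linearly separable in $d$ dimensions. They prove that their method WBCU recognizes them under an additional, data-dependent landscape condition. We show that without this condition WBCU can keep an imitation gap of order $H$, the horizon, even with unlimited data. We then give a polynomial-time method that does not need the condition, and determine the minimax imitation gap in their model up to universal constants:
$$\min\Big\{H,\ \frac{H\min\{d,S\}}{N_{\rm E}}+\frac{H^2S}{N_{\rm E}+N_{\rm S}/\mu}\Big\}.$$
Here $S$ is the number of states, $N_{\rm E}$ and $N_{\rm S}$ are the two sample sizes, and $1/\mu\le 1/2$ is a lower bound on the expert fraction of the supplementary data. If only individual state-action pairs are separable, the first term becomes $H^2d/N_{\rm E}$, which is optimal for $S\ge dH$. The upper bounds extend to general discriminator and policy classes and to approximate separability.

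## 1 Introduction

Imitation learning (IL) builds a policy from demonstrations. With $N_{\rm E}$ trajectories of a deterministic expert, the best possible imitation gap in a tabular problem has order $H^2S/N_{\rm E}$, and BC attains it (Rajaraman et al., 2020). Since demonstrations are costly, many methods also use a supplementary dataset of mixed quality and train a discriminator to decide which samples to clone (Kim et al., 2022; Xu et al., 2022).

Li et al. (2023a) analyzed this approach for WBCU, which reweights the data with a logistic discriminator. Their main theorem (Theorem 5) says that, for linearly separable data, the discriminator ranks all good samples above all bad ones *if* a landscape condition holds. Their conference version (Li et al., 2023b) derives from the same condition the gap $O(H^2S/M)$, where
$$M=N_{\rm E}+N_{\rm S}/\mu$$
and $\mu$ measures how well the supplementary data covers the expert. The condition involves the unknown split into good and bad samples, so the learner cannot check it. Li et al. (2023a) leave open how far the condition and the separability assumption can be relaxed. We study two questions. **(Q1)** Is separability alone enough, for WBCU or for any other method? **(Q2)** If so, how much data of each kind is needed?

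For WBCU the answer to (Q1) is no, already with two-dimensional features (Proposition 1). A different discriminator does succeed. A deterministic expert never takes two actions at the same state and step, so a supplementary sample that *conflicts* with a demonstration is certainly bad. Our method CBCU (conflict-filtered BC with the union dataset) uses only these samples as negative examples. Theorem 1 bounds its gap under a weaker separability assumption and no landscape condition. Theorem 2 gives lower bounds that answer (Q2).

Table 1 lists the rates. Setting T is the trajectory-level model of Li et al. (2023a), and Setting P is the pair-level model of Li et al. (2023b).

| Method | Hypotheses | Imitation gap |
|---|---|---|
| BC | none | $O(H^2S/N_{\rm E})$ |
| WBCU (Li et al., 2023b) | T or P, landscape condition, suitable threshold | $O(H^2S/M)$ |
| WBCU (Proposition 1) | T or P | $\Omega(H)$ in the worst case |
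| CBCU | T | $O(H\min\{d,S\}/N_{\rm E}+H^2S/M)$, optimal |
| CBCU | P | $O(H^2d/N_{\rm E}+H^2S/M)$, optimal if $S\ge dH$ |

*Table 1: Imitation gaps, each capped at $H$.*

In Setting T, enough supplementary data therefore reduces the number of demonstrations needed for gap $\varepsilon$ from $H^2S/\varepsilon$ to $Hd/\varepsilon$. Adding a validation step gives one algorithm that has our rates always and the rate $O(H^2S/M)$ under the landscape condition (Proposition 2). Theorem 3 removes the restriction to tabular policies and linear discriminators.

## 2 Related Work

**Imitation With Supplementary Data.** The closest works are Li et al. (2023a,b). Yue et al. (2024) select supplementary transitions that lead to expert states, with a guarantee for deterministic dynamics. Model-based methods use the supplementary data to estimate transitions (Chang et al., 2021; Park and Yang, 2022), whereas we use no model class or reward class. Foster et al. (2024) analyze BC for general policy classes through trajectory-level errors, a viewpoint that we adopt. Sriraman et al. (2026) study the different problem of learning from a noisy expert.

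**Learning From Trusted and Untrusted Samples.** Our problem is an instance of semi-verified learning (Charikar et al., 2017). Extracting reliable negatives is a classical idea in positive-unlabeled learning (Liu et al., 2002); see Mansouri and Ben-David (2025) for sample bounds. That literature controls classification error, while we only control errors that affect the cloned policy.

Our Lemma 2 is a grouped form of the leave-one-out bound for support vector machines (Vapnik, 1998), and its dimension part resembles the compression argument of Daniely and Shalev-Shwartz (2014). Theorem 3 combines a compatibility constraint, in the spirit of Balcan and Blum (2010), with the majority-of-three analysis of Aden-Ali et al. (2024).

## 3 Preliminary

**Markov Decision Process.** We consider an episodic MDP with $S$ states, a finite action set $\mathcal A$, horizon $H$, time-dependent transitions, and rewards in $[0,1]$. The value of a policy $\pi$ is $V(\pi)$. The learner does not know the transitions and never observes rewards. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

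**Imitation Learning.** The expert $\pi^{\rm E}$ is deterministic and Markov, with trajectory law $P^{\rm E}$. The dataset $\mathcal D^{\rm E}$ contains $N_{\rm E}\ge1$ independent draws from $P^{\rm E}$. Independently, $\mathcal D^{\rm S}$ contains $N_{\rm S}\ge0$ independent draws from a behavior law $P^\beta$. Their union is $\mathcal D^{\rm U}$. The state-action marginals at step $h$ are $d^{\rm E}_h$ and $d^\beta_h$. We write
$$\operatorname{Gap}(\hat\pi)=\mathbb E\big[V(\pi^{\rm E})-V(\hat\pi)\big].$$
Tabular BC plays the empirical action frequencies at each step and state, and acts uniformly where it has no data.

**Separable Supplementary Data.** The learner knows features $\phi_h(s,a)\in\mathbb R^d$. We read the separability assumptions of Li et al. as holding almost surely for fixed, unknown vectors $\bar\theta_h$.

- **Setting T.** $P^\beta=\alpha P^{\rm E}+(1-\alpha)P^{\rm sub}$ with $\alpha\ge1/\mu$, where $P^{\rm sub}$ is the trajectory law of another policy. For every $h$, the score $\langle\bar\theta_h,\phi_h(s_h,a_h)\rangle$ is almost surely positive under $P^{\rm E}$ and negative under $P^{\rm sub}$.
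- **Setting P.** For every $h$, we have $d_h^{\rm E}\le\mu d_h^\beta$. The score is positive on $\operatorname{supp}d_h^{\rm E}$ and negative on $\operatorname{supp}d_h^\beta\setminus\operatorname{supp}d_h^{\rm E}$.

Setting T is a special case of Setting P. In both, a sample at step $h$ is *good* if it lies in $\operatorname{supp}d_h^{\rm E}$, and *bad* otherwise.

## 4 Analysis of WBCU Without the Landscape Condition

WBCU computes a minimizer $\theta_h^\star$ of
$$\mathcal L_h(\theta)=\sum_{s,a}\widehat{d^{\rm E}_h}(s,a)\log\big(1+e^{-\langle\theta,\phi_h(s,a)\rangle}\big)+\sum_{s,a}\widehat{d^{\rm U}_h}(s,a)\log\big(1+e^{\langle\theta,\phi_h(s,a)\rangle}\big),\tag{1}$$
where hats denote empirical distributions. It gives each sample the weight $w_h=e^{\langle\theta_h^\star,\phi_h\rangle}$, discards weights below a threshold $\delta$, and runs weighted BC.

Let $\Delta_h(\theta)$ be the smallest score of a good sample minus the largest score of a bad sample. Theorem 5 of Li et al. (2023a) gives $\Delta_h(\theta_h^\star)>0$ under the *landscape condition*
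$$\sqrt{2\big(\mathcal L_h(\bar\theta_h)-\mathcal L_h(\theta_h^\star)\big)/\tau_h}<\Delta_h(\bar\theta_h)/L_h.\tag{2}$$
In (2), $\bar\theta_h$ is a maximum-margin unit vector, and $\tau_h$ and $L_h$ are data-dependent growth and Lipschitz constants. WBCU does need some condition of this kind.

**Proposition 1.** *For every $H$ there is an instance of Setting T with $S=|\mathcal A|=d=2$ and $\mu=4$ such that, for $N_{\rm S}=8N_{\rm E}$ and any data-dependent thresholds,*
$$\liminf_{N_{\rm E}\to\infty}\operatorname{Gap}(\pi^{\rm WBCU})\ge 3H/31 .$$

Objective (1) labels good supplementary samples as negatives. Under this label noise, the minimizer of a convex loss need not separate separable data, a phenomenon known from Long and Servedio (2010).

## 5 Analysis of Conflict-Filtered Behavioral Cloning

To treat both settings together, divide the horizon into $B$ consecutive blocks of equal length. A *segment* is the part of a trajectory in one block. Let $P_b^{\rm E}$ and $P_b^\beta$ be the segment laws in block $b$.

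A deterministic policy $\pi$ *disagrees* with a segment if $\pi_h(s_h)\ne a_h$ at one of its steps. A segment is *faulty* if $\pi^{\rm E}$ disagrees with it. Two segments *conflict* if, at some step, they have the same state and different actions.

**Assumption 1 (Coverage).** $P_b^{\rm E}\le\mu P_b^\beta$ for every $b$.

**Assumption 2 (Separability).** For every $b$ there are a known map $\Phi_b$ from segments to $\mathbb R^d$ and an unknown $\bar\theta_b$ such that $\langle\bar\theta_b,\Phi_b(x)\rangle\ge1$ for all $x\in\operatorname{supp}P_b^{\rm E}$, and $\langle\bar\theta_b,\Phi_b(x)\rangle\le-1$ for all faulty $x\in\operatorname{supp}P_b^\beta$.

There are finitely many segments, so the constants $\pm1$ are only a normalization. Setting P satisfies both assumptions with $B=H$ and $\Phi_h=\phi_h$. Setting T satisfies them for every $B$, including $B=1$, with $\Phi_b$ the feature of the first pair in the block. For $B=1$ the assumptions are weaker than Setting T: one hyperplane suffices in place of $H$, and faulty trajectories may share pairs with the expert.

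**Algorithm 1 (CBCU).** For each block $b$:

1. Let $\mathcal N_b$ be the set of supplementary segments that conflict with some segment of $\mathcal D^{\rm E}$.
2. Let $\hat\theta_b$ minimize $\|\theta\|^2$ subject to $\langle\theta,\Phi_b(x)\rangle\ge1$ on the segments of $\mathcal D^{\rm E}$ and $\langle\theta,\Phi_b(x)\rangle\le-1$ on $\mathcal N_b$.
3. Keep the segments of $\mathcal D^{\rm U}$ with $\langle\hat\theta_b,\Phi_b(x)\rangle>0$, and run tabular BC on them.

CBCU solves $B$ convex quadratic programs and returns a Markov policy. It needs neither $\mu$ nor a tuned threshold.

### 5.1 Main Result of CBCU

Let $R_b=\max_x\|\Phi_b(x)\|$ and $\kappa_b=\min\{d,\ R_b^2\|\bar\theta_b\|^2\}$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\operatorname{Gap}(\pi^{\rm CBCU})\le\frac{H\sum_{b=1}^B\kappa_b}{N_{\rm E}+1}+\frac{2H^2S}{M}.$$

The first term is the cost of learning the discriminator. It does not involve $S$, $|\mathcal A|$ or $\mu$, and it is dimension-free when the margin is large. The second term is the cost of cloning from $M$ clean trajectories.

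The proof rests on two observations. First, each expert segment contributes one *group* of constraints: accept this segment, and reject every supplementary segment that conflicts with it. A leave-one-out argument shows that the whole group of a fresh expert segment is usually classified correctly, however large that group is. Second, expert segments hidden in $\mathcal D^{\rm S}$ never enter $\mathcal N_b$. They are therefore independent of $\hat\theta_b$ and serve as fresh data for cloning. All proofs are in the Appendix.

### 5.2 Lower Bound

**Theorem 2.** *Let $H,d,\mu,|\mathcal A|\ge2$ and $S\ge4$, and let $B$ divide $H$. For every offline algorithm, possibly randomized and with a history-dependent output $\hat\pi$, some instance satisfying Assumptions 1 and 2 has*
$$\operatorname{Gap}(\hat\pi)\gtrsim\min\Big\{H,\ \frac{H\min\{Bd,S\}}{N_{\rm E}}+\frac{H^2S}{M}\Big\}.$$
*The instance can be chosen in Setting T if $B=1$, and in Setting P if $B=H$.*

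The restriction $\mu\ge2$ excludes the regime in which expert actions must form a majority. There, voting is known to work (Rashidinejad et al., 2021).

**Corollary 1.** *For the parameters of Theorem 2 and all $N_{\rm E}\ge1$ and $N_{\rm S}\ge0$,*
$$\inf_{\hat\pi}\sup_{\text{Setting T}}\operatorname{Gap}(\hat\pi)\asymp\min\Big\{H,\ \frac{H\min\{d,S\}}{N_{\rm E}}+\frac{H^2S}{M}\Big\}.$$
*If moreover $S\ge dH$, then*
$$\inf_{\hat\pi}\sup_{\text{Setting P}}\operatorname{Gap}(\hat\pi)\asymp\min\Big\{H,\ \frac{H^2d}{N_{\rm E}}+\frac{H^2S}{M}\Big\}.$$
*Both rates are attained in polynomial time.*

In particular, no algorithm achieves the rate $H^2S/M$ from separability alone.

### 5.3 Retaining the Guarantee of WBCU

The rate $H^2S/M$ remains available when (2) holds, and the learner does not have to know whether it holds. Split $\mathcal D^{\rm E}$ into $\mathcal D'$, of size $\lceil N_{\rm E}/2\rceil$, and the remainder $\mathcal D''$.

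**Algorithm 2 (CBCU with validation).**

1. Pad $\mathcal D'$ to size $N_{\rm E}$ by repeating its trajectories. Compute $\theta_h^\star$ from (1), using the padded set and $\mathcal D^{\rm S}$.
2. Let $\tilde\pi_h(s)$ be the highest-scoring action among those recorded at $(h,s)$ in $\mathcal D'\cup\mathcal D^{\rm S}$, or any action if none is recorded.
3. Say that a trajectory *refutes* $\tilde\pi$ if, for some $h$, its pair $(s_h,a_h)$ is recorded at step $h$ in $\mathcal D'\cup\mathcal D^{\rm S}$ but $\tilde\pi_h(s_h)\ne a_h$. Return $\pi^{\rm CBCU}$ if a trajectory of $\mathcal D''$ refutes $\tilde\pi$. Otherwise return $\tilde\pi$.

**Proposition 2.** *Consider Setting T with $B=1$, or Setting P with $B=H$. Let $p$ be the probability that $\Delta_h(\theta_h^\star)\le0$ for some $h$ in step 1. The output of Algorithm 2 satisfies*
$$\operatorname{Gap}(\hat\pi)\lesssim H\min\Big\{p,\ \frac{\sum_b\kappa_b}{N_{\rm E}}\Big\}+\frac{H^2S}{M}.$$
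*If (2) holds almost surely for all $h$ on the original datasets, then $p=0$.*

### 5.4 General Function Approximation

In large state spaces, states rarely repeat and conflicts are not observed. We can instead require that a single policy in a given class explain all accepted segments.

In this subsection the state and action spaces are arbitrary, subject to the usual measurability conditions. Let $\Pi$ be a class of deterministic Markov policies. Let each $\mathcal G_b$ be a class of $\{0,1\}$-valued discriminators on segments, of VC dimension at most $d$, where $d\ge1$.

Let $E_b(\pi)$ be the set of non-faulty segments with which $\pi$ disagrees. Let $d_\Pi\ge1$ bound the VC dimension of $\{E_b(\pi):\pi\in\Pi\}$ for every $b$. This VC dimension is at most $\log_2|\Pi|$, and at most $SH/B$ for tabular policies. Define
$$\ell_b(g,\pi)=P_b^{\rm E}\big(g(x)=0\big)+\mu\,P_b^\beta\big(g(x)=1\text{ and }\pi\text{ disagrees with }x\big),$$
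and let $\varepsilon_b=\inf_{g\in\mathcal G_b,\,\pi\in\Pi}\ell_b(g,\pi)$.

**Theorem 3.** *Suppose that Assumption 1 holds and $N_{\rm E},N_{\rm S}\ge3$.*

*(a) Suppose that $\pi^{\rm E}\in\Pi$ and that each $\mathcal G_b$ contains some $g_b^\star$ with $\ell_b(g_b^\star,\pi^{\rm E})=0$. Then an algorithm that does not know $\mu$ achieves*
$$\operatorname{Gap}(\hat\pi)\lesssim HB\Big(\frac d{N_{\rm E}}+\frac{d_\Pi}{M}\Big).$$

*(b) Without the hypotheses of (a), if $N_{\rm S}\ge\mu N_{\rm E}$, an algorithm that knows $\mu$ achieves, for a universal constant $C$,*
$$\operatorname{Gap}(\hat\pi)\le2H\sum_b\varepsilon_b+CHB\Big(\frac d{N_{\rm E}}+\frac{d_\Pi}{M}\Big)\log N_{\rm S}.$$

**Summary.** The expert dataset only has to be large relative to the complexity of the discriminator. The supplementary dataset can account for the complexity of the policy, with $\mu$ supplementary trajectories worth one demonstration.

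## 6 Conclusion

Linear separability is enough to benefit from a supplementary dataset, although it is not enough for WBCU. Training the discriminator on conflicts gives the minimax rate in Setting T, and in Setting P when $S\ge dH$.

Some limitations remain. In Setting P with $S<dH$, our upper and lower bounds need not match. The algorithms of Theorem 3 are not claimed to be computationally efficient. All results assume a deterministic expert, and we have not evaluated CBCU empirically.

## Appendix A: Proof of Results in Section 4

### A.1 Proof of Proposition 1

Take two absorbing states $1$ and $2$, with initial probabilities $25/31$ and $6/31$. Action $+$ has reward $1$ and action $-$ has reward $0$. The expert always plays $+$, the other policy always plays $-$, and $\alpha=1/4$. Since $N_{\rm S}=8N_{\rm E}$, the fraction of expert trajectories in $\mathcal D^{\rm U}$ tends to $1/3$.

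The table gives the features, which do not depend on $h$, and the limiting distributions. It also gives the weights $w=e^{\langle\theta^\circ,\phi\rangle}$ at $\theta^\circ=(0,\log2)$ and the coefficients $c=(w\,d^{\rm U}-d^{\rm E})/(1+w)$.

| Pair | $\phi$ | $93\,d^{\rm E}$ | $93\,d^{\rm U}$ | $w$ | $93\,c$ |
|---|---|---|---|---|---|
| $(1,+)$ | $(10,2)$ | $75$ | $25$ | $4$ | $5$ |
| $(1,-)$ | $(-1,-2)$ | $0$ | $50$ | $1/4$ | $10$ |
| $(2,+)$ | $(1,-1)$ | $18$ | $6$ | $1/2$ | $-10$ |
| $(2,-)$ | $(-5,0)$ | $0$ | $12$ | $1$ | $6$ |

The vector $\bar\theta_h=(1,0)$ shows that the instance is in Setting T. The gradient of the limiting loss at $\theta^\circ$ is
$$\sum c\,\phi=\tfrac1{93}\big[5(10,2)+10(-1,-2)-10(1,-1)+6(-5,0)\big]=0.$$
The features span $\mathbb R^2$, so this loss is strictly convex and $\theta^\circ$ is its unique minimizer.

The empirical loss is the same for all $h$. It is convex and converges almost surely to the limiting loss, uniformly on compact sets. On any fixed circle around $\theta^\circ$ it therefore eventually exceeds its value at $\theta^\circ$, and then its minimizers lie inside that circle. Hence $\theta_h^\star\to\theta^\circ$.

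With probability tending to one, the pair $(2,-)$ thus has both a larger weight and a larger empirical frequency than $(2,+)$. On this event, a threshold keeps both pairs, only $(2,-)$, or neither. In each case WBCU plays $-$ at state $2$ with probability at least $1/2$, at every step. It then loses at least $\frac6{31}\cdot\frac H2$. The loss is always nonnegative, so the claim follows. ∎

## Appendix B: Proof of Results in Section 5

For a Markov policy $\pi$, let
$$\operatorname{err}(\pi)=P^{\rm E}\big(\pi_h(a_h|s_h)<1\text{ for some }h\big).$$
The first lemma is standard.

**Lemma 1.** $V(\pi^{\rm E})-V(\pi)\le H\operatorname{err}(\pi)$.

*Proof.* Consider the trajectories on which both $\pi$ and $\pi^{\rm E}$ give every action probability one. The two trajectory laws coincide on this set, which has $P^{\rm E}$-probability $1-\operatorname{err}(\pi)$. Returns lie in $[0,H]$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_m\subset\mathbb R^d$ be finite sets of vectors of norm at most $R$, with $\langle\bar\theta,z\rangle\ge1$ for all their elements. Let $\theta^{-i}$ be the minimum-norm vector satisfying $\langle\theta,z\rangle\ge1$ on $\bigcup_{j\ne i}Z_j$. Then at most $\min\{d,R^2\|\bar\theta\|^2\}$ indices $i$ have some $z\in Z_i$ with $\langle\theta^{-i},z\rangle\le0$.*

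*Proof.* Let $\theta$ be the minimum-norm solution for all $m$ sets. By the KKT conditions,
$$\theta=\sum_iu_i,\qquad u_i=\sum_{z\in Z_i}\lambda_{i,z}z,$$
where $\lambda_{i,z}\ge0$, and $\lambda_{i,z}>0$ only if $\langle\theta,z\rangle=1$. By Carathéodory's theorem for cones, we may assume that at most $d$ multipliers are nonzero. Put $\Lambda_i=\sum_z\lambda_{i,z}$. Then at most $d$ of the $\Lambda_i$ are nonzero, and
$$\sum_i\Lambda_i=\|\theta\|^2\le\|\bar\theta\|^2.$$

Fix $i$ and let $v=\theta-\theta^{-i}$. The vector $\theta^{-i}$ is the projection of the origin onto a convex set containing $\theta$, so $\langle\theta^{-i},v\rangle\ge0$. For $j\ne i$,
$$\langle u_j,v\rangle=\sum_{z\in Z_j}\lambda_{j,z}\big(1-\langle\theta^{-i},z\rangle\big)\le0.$$
Hence $\|v\|^2\le\langle\theta,v\rangle\le\langle u_i,v\rangle\le\Lambda_iR\|v\|$, which gives $\|v\|\le\Lambda_iR$.

If $\langle\theta^{-i},z\rangle\le0$ for some $z\in Z_i$, then $1\le\langle v,z\rangle\le\Lambda_iR^2$. Every such index therefore has $\Lambda_i\ge R^{-2}$, and both bounds follow. ∎

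### B.1 Proof of Theorem 1

Fix a block and omit its index. By Assumption 1, $P^\beta=\mu^{-1}P^{\rm E}+(1-\mu^{-1})Q$ for a law $Q$ supported within $\operatorname{supp}P^\beta$. We may therefore generate each supplementary segment by tossing a coin and then drawing from $P^{\rm E}$ or from $Q$.

Call the draws from $P^{\rm E}$ *hidden demonstrations*. Their number is $J\sim\operatorname{Bin}(N_{\rm S},1/\mu)$. Let $\mathcal Y$ be the list of draws from $Q$. Let $X_1,\dots,X_{N_{\rm E}}$ be the segments of $\mathcal D^{\rm E}$, and let $X\sim P^{\rm E}$ be an independent test segment.

**Step 1: the discriminator.** For $x\in\operatorname{supp}P^{\rm E}$, define
$$Z(x)=\{\Phi(x)\}\cup\{-\Phi(y):y\in\mathcal Y\text{ conflicts with }x\}.$$
Any segment that conflicts with $x$ is faulty, so $\langle\bar\theta,z\rangle\ge1$ on $Z(x)$. Two draws from $P^{\rm E}$ never conflict. Thus $\hat\theta$ is exactly the minimum-norm solution for $Z(X_1),\dots,Z(X_{N_{\rm E}})$.

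Let $F$ be the event that $\langle\hat\theta,z\rangle\le0$ for some $z\in Z(X)$. Given the coins and $\mathcal Y$, the sets $Z(X_1),\dots,Z(X_{N_{\rm E}}),Z(X)$ are i.i.d. Exchangeability and Lemma 2 give
$$\mathbb P(F)\le\frac{\kappa}{N_{\rm E}+1}.$$

**Step 2: missing states.** For a step $h$ in the block, let $U_h$ be the event that $X$ has a positive score but no kept segment visits the state of $X$ at step $h$. We use the inequality $r(1-r)^n\le1/(n+1)$ for $r\in[0,1]$.

All segments of $\mathcal D^{\rm E}$ are kept. With $r_s=P^{\rm E}(s_h=s)$, this gives
$$\mathbb P(U_h)\le\sum_sr_s(1-r_s)^{N_{\rm E}}\le\frac S{N_{\rm E}+1}.$$

For a second bound, condition on the coins, $\mathcal Y$ and $\mathcal D^{\rm E}$. This fixes $\hat\theta$, while $X$ and the hidden demonstrations remain i.i.d. with law $P^{\rm E}$. Put $r'_s=P^{\rm E}(s_h=s,\ \langle\hat\theta,\Phi(x)\rangle>0)$. The conditional probability of $U_h$ is at most
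$$\sum_sr'_s(1-r'_s)^J\le \frac S{J+1}.$$
For the binomial law,
$$\mathbb E\frac1{J+1}=\frac{\mu\big(1-(1-1/\mu)^{N_{\rm S}+1}\big)}{N_{\rm S}+1}\le\frac\mu{N_{\rm S}+1}.$$
Combining the two bounds,
$$\mathbb P(U_h)\le S\min\Big\{\frac1{N_{\rm E}+1},\frac\mu{N_{\rm S}+1}\Big\}\le\frac{2S}M.\tag{3}$$

**Step 3: cloning.** Suppose that neither $F$ nor any $U_h$ occurs. Then $X$ has a positive score, so at each step some kept segment visits its state. No kept segment conflicts with $X$: draws from $P^{\rm E}$ never do, and the members of $\mathcal Y$ that do have negative scores. Hence BC gives probability one to every action of $X$.

A union bound over blocks and steps yields
$$\mathbb E\operatorname{err}(\pi^{\rm CBCU})\le\frac{\sum_b\kappa_b}{N_{\rm E}+1}+\frac{2HS}M.\tag{4}$$
Lemma 1 completes the proof. ∎

**Remark.** Li et al. (2023a) draw the two sample sizes from a binomial law. Theorem 1 then holds with the expected sizes, and with $N_{\rm E}$ in place of $N_{\rm E}+1$. To see this, condition on the sizes and apply $\mathbb E[1/(n+1)]\le1/\mathbb E n$, valid for binomial $n$, in Step 1 and to each term of the minimum in (3).

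### B.2 Proof of Theorem 2

We use actions $\pm1$. Further actions are copies of $-1$ that never occur in the data, and further states are unreachable. We construct three families of instances, each indexed by $\sigma\in\{\pm1\}^K$ and with features independent of $\sigma$. The following form of Assouad's argument applies to all three.

**Lemma 3.** *Suppose that each policy $\pi$ determines numbers $u_j\in[0,1]$, independent of $\sigma$, such that*
$$V_\sigma(\pi^{\rm E}_\sigma)-V_\sigma(\pi)\ge\frac{qH}2\sum_{j=1}^Km_j,\qquad m_j=\begin{cases}1-u_j&\text{if }\sigma_j=+1,\\u_j&\text{if }\sigma_j=-1.\end{cases}\tag{5}$$
*Suppose also that flipping one coordinate of $\sigma$ changes the law of the data by at most $1/2$ in total variation. Then every algorithm has gap at least $KqH/8$ for some $\sigma$.*

*Proof.* If $\sigma^+$ and $\sigma^-$ differ only in coordinate $j$, then $\mathbb E_{\sigma^+}[1-u_j]+\mathbb E_{\sigma^-}[u_j]\ge1/2$. So $\mathbb E m_j\ge1/4$ when $\sigma$ is uniform. Now average (5). ∎

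**Family I: the first term for $B=1$.** Let $K=\min\{d,S\}-1$ and $q=\min\{1/(2N_{\rm E}),1/K\}$. The states $c_0,\dots,c_K$ are absorbing. Each of $c_1,\dots,c_K$ has initial probability $q$, and $c_0$ has the rest.

Put $\sigma_0=1$. At $c_j$, the expert plays $\sigma_j$, which has reward $1$. The other policy plays $-\sigma_j$, which has reward $0$. Let $\alpha=1/2$ and $\phi_h(c_j,a)=a\,e_j$, where $e_0,\dots,e_{d-1}$ is the standard basis. The vector $\sum_j\sigma_je_j$ shows that the instance is in Setting T.

Let $u_j$ be the expected fraction of steps at which $\pi$ plays $+1$ when started at $c_j$. Then (5) holds. The law $P^\beta$ does not depend on $\sigma$. Flipping $\sigma_j$ changes an expert trajectory only if it starts at $c_j$, so the total variation is at most $N_{\rm E}q\le1/2$. Lemma 3 gives
$$\operatorname{Gap}\gtrsim\min\{H,\ H\min\{d,S\}/N_{\rm E}\}.$$

**A common device.** Families II and III have a waiting state $o$. Each index $j$ has a step $t(j)$ and a *choice state* $c(j)$. The process moves from $o$ to $c(j)$ at step $t(j)$ with overall probability $q$, and otherwise stays at $o$. These $K$ events are disjoint. They are realized by a Markov kernel whose probability for each move is $q$ divided by the mass remaining at $o$.

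The expert plays $\sigma_j$ at $(t(j),c(j))$ and $+1$ elsewhere. Let $u_j$ be the probability that $\pi$ plays $+1$ at $(t(j),c(j))$, given that it arrives there, with $u_j=0$ if it never arrives. The history up to that point does not depend on $\sigma$, so neither does $u_j$.

**Family II: the first term for $B\ge2$.** Let
$$K=\min\big\{(d-1)\lfloor B/2\rfloor,\ \lfloor(S-1)/3\rfloor\big\},\qquad q=\min\{1/(2N_{\rm E}),\ 1/(2K)\}.$$
Then $K\ge1$ and $K\gtrsim\min\{Bd,S\}$. Give the indices distinct labels $(b(j),i(j))$ with $1\le b(j)\le\lfloor B/2\rfloor$ and $1\le i(j)\le d-1$. Let $t(j)$ be the first step of block $b(j)$, so that $t(j)\le H/2$.

Each $j$ has its own choice state and two absorbing states $y_j^{+1}$ and $y_j^{-1}$, for $3K+1$ states in all. Action $a$ at $c(j)$ leads to $y_j^a$. The reward is $1$ at the states $y_j^{\sigma_j}$ and $0$ elsewhere. The initial law spreads mass $1/2$ uniformly over the $2K$ absorbing states, puts mass $q$ on each $c(j)$ with $t(j)=1$, and puts the rest on $o$.

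The behavior policy plays a uniform sign at choice states and $+1$ elsewhere, so $P^\beta$ does not depend on $\sigma$. A trajectory meets at most one choice state, so $P^{\rm E}\le2P^\beta$.

Let $\Phi_b(x)=a\,e_{i(j)}$ if $x$ begins with $(c(j),a)$, and $\Phi_b(x)=e_0$ otherwise. Assumption 2 holds with
$$\bar\theta_b=e_0+\sum_{j:\,b(j)=b}\sigma_je_{i(j)}.$$
Because of the initial law, the expert visits every absorbing state at every step with positive probability. The only bad pairs are thus the pairs $(c(j),-\sigma_j)$. For $B=H$ the instance is therefore in Setting P.

The value loss is $q\sum_j(H-t(j))m_j$, so (5) holds. The total variation is at most $N_{\rm E}q\le 1/2$. Lemma 3 gives
$$\operatorname{Gap}\gtrsim\min\{H,\ H\min\{Bd,S\}/N_{\rm E}\}.$$

**Family III: the second term.** This family adapts the rare-state construction of Rajaraman et al. (2020). The states are $o$, two absorbing states $y^+$ and $y^-$, and $S-3$ choice states. There is one index for each pair of a choice state and a step in $\{2,\dots,\lfloor H/2\rfloor+1\}$. Thus $K=(S-3)\lfloor H/2\rfloor\gtrsim SH$. Let $q=\min\{1/(2M),1/K\}$.

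Episodes start at $o$. At step 1, action $-1$ leads to $y^-$, and action $+1$ starts the waiting process. At $(t(j),c(j))$, action $\sigma_j$ has reward $1$ and leads to $y^+$, while the other action leads to $y^-$. The reward at $y^+$ is $1$, and all remaining rewards are $0$.

The other policy always plays $-1$, and $\alpha=1/\mu$. Let $\phi_h=-e_0$ at $(o,-1)$ and at $y^-$, and $\phi_h=e_0$ elsewhere. The instance is in Setting T. It is therefore also in Setting P and satisfies Assumptions 1 and 2 for every $B$.

The expert has value $q\sum_j(H-t(j)+1)$. Any policy has value at most $q\sum_j(H-t(j)+1)(1-m_j)$. Since $H-t(j)+1\ge H/2$, inequality (5) holds. Flipping $\sigma_j$ affects only trajectories that reach $(t(j),c(j))$, so the total variation is at most $(N_{\rm E}+N_{\rm S}/\mu)q\le1/2$. Lemma 3 gives
$$\operatorname{Gap}\gtrsim\min\{H,\ H^2S/M\}.$$

Finally, take the larger of the bound from Family III and the bound from Family I or II. The theorem follows from $\max\{\min(H,a),\min(H,a')\}\ge\frac12\min(H,a+a')$. ∎

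### B.3 Proof of Corollary 1

The lower bounds are Theorem 2 with $B=1$ and $B=H$. The upper bounds follow from Theorem 1 and $\operatorname{Gap}\le H$, except in Setting T with $d>S$.

In that case, run CBCU with $B=1$ and the features $\Phi(x)=(e_{(s_1,a_1)},1)\in\mathbb R^{S|\mathcal A|+1}$. Let $\bar\theta$ have entry $2$ at each pair in $\operatorname{supp}d_1^{\rm E}$, entry $-1$ in the last coordinate, and zeros elsewhere. In Setting T, a trajectory from $P^{\rm sub}$ never starts with a pair in $\operatorname{supp}d_1^{\rm E}$. Hence Assumption 2 holds, with $\kappa_1\le R_1^2\|\bar\theta\|^2\le2(4S+1)$. Theorem 1 now gives the claim. ∎

### B.4 Proof of Proposition 2

Given $\mathcal D'$ and $\mathcal D^{\rm S}$, let $\xi$ be the probability that an expert trajectory refutes $\tilde\pi$. Let $\nu$ be the probability that it contains a pair not recorded at that step in $\mathcal D'\cup\mathcal D^{\rm S}$. Then $\operatorname{err}(\tilde\pi)\le\xi+\nu$.

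A pair with expert probability $r$ is unrecorded with probability at most
$$(1-r)^{|\mathcal D'|}(1-r/\mu)^{N_{\rm S}}\le e^{-rM/2}.$$
At most $S$ pairs per step have $r>0$, and $re^{-rM/2}\le1/M$. Hence $\mathbb E\nu\le HS/M$.

Let $A$ be the event that $\tilde\pi$ is returned, and put
$$W=\xi\,\mathbb 1_A+\operatorname{err}(\pi^{\rm CBCU})\,\mathbb 1_{A^c}\in[0,1].$$
Then $\operatorname{err}(\hat\pi)\le\nu+W$. We bound $\mathbb EW$ in two ways.

First, suppose that $\Delta_h(\theta_h^\star)>0$ for all $h$. Any recorded expert pair is good, and all other recorded actions at its state are bad, so $\tilde\pi$ selects it. Then $\xi=0$, the event $A$ holds almost surely, and $W=0$. Thus $\mathbb EW\le p$.

Second, $\mathcal D''$ is independent of $\mathcal D'$ and $\mathcal D^{\rm S}$, so
$$\mathbb E[\xi\mathbb 1_A]=\mathbb E\big[\xi(1-\xi)^{|\mathcal D''|}\big]\le\frac1{|\mathcal D''|+1}\le\frac2{N_{\rm E}}.$$
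By (4) and $\kappa_b\ge1$, we get $\mathbb EW\lesssim\sum_b\kappa_b/N_{\rm E}+HS/M$. Lemma 1 gives the stated bound.

For the last claim, the trajectory space is finite. Every possible padded dataset therefore has positive probability as a realization of the original data. If (2) holds almost surely, it holds for every padded dataset, and Theorem 5 of Li et al. (2023a) gives $p=0$. ∎

### B.5 Proof of Theorem 3

We use two known facts about a class $\mathcal C$ of sets with VC dimension at most $k$, where $k\ge1$, and an i.i.d. sample of size $n$ from a law $P$.

**Fact 1** (Aden-Ali et al., 2024, the joint-mistake lemma of Section 2, with the zero function as target). *Suppose that $\emptyset\in\mathcal C$ and that a rule selects $\hat C\in\mathcal C$ containing no sample point. Then $f(x)=\mathbb P(x\in\hat C)$ satisfies $\int f^2\,dP\lesssim k/n$.*

By conditioning and Jensen's inequality, Fact 1 also holds when the rule uses randomness independent of the sample.

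**Fact 2** (the relative deviation inequality, integrated over the confidence level; Boucheron et al., 2005, Theorem 5.1). *For the empirical law $\hat P$,*
$$\mathbb E\sup_{C\in\mathcal C}\big(P(C)-2\hat P(C)\big)_+\lesssim k\log(n+1)/n.$$

Fix a block and omit its index. Define
$$\mathcal C_1=\big\{\{g=0\}:g\in\mathcal G\big\}\cup\{\emptyset\},\qquad\mathcal C_2=\big\{\{g=1\}\cap E(\pi):g\in\mathcal G,\ \pi\in\Pi\big\}.$$
The first class has VC dimension at most $d+1$. If the second shatters $m\ge d+d_\Pi$ points, Sauer's lemma gives $2^m\le(em/d)^d(em/d_\Pi)^{d_\Pi}$. Its VC dimension is therefore $O(d+d_\Pi)$. For every $g$ and $\pi$,
$$E(\pi)\subseteq\{g=0\}\cup\big(\{g=1\}\cap E(\pi)\big).\tag{6}$$

**Part (a).** Form three disjoint subsamples, each with $\lfloor N_{\rm E}/3\rfloor$ expert and $\lfloor N_{\rm S}/3\rfloor$ supplementary trajectories. On each, use the same rule to select $(g,\pi)\in\mathcal G\times\Pi$ such that

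- $g=1$ on every expert segment of the subsample, and
- $\pi$ agrees with every segment of the subsample on which $g=1$.

The pair $(g^\star,\pi^{\rm E})$ is almost surely feasible. Within the block, the output policy plays an action proposed by at least two of the three policies, or any action if there is none.

For one subsample, let $f_1(x)=\mathbb P(g(x)=0)$ and $f_2(x)=\mathbb P(g(x)=1,\ x\in E(\pi))$. If the vote disagrees with a non-faulty segment $x$, then at least two of the three policies disagree with it. By independence and (6), this has probability at most
$$3\big(f_1(x)+f_2(x)\big)^2\le6f_1(x)^2+6f_2(x)^2.$$

The set $\{g=0\}$ avoids the expert segments of the subsample. The set $\{g=1\}\cap E(\pi)$ avoids both its expert and its supplementary segments. Apply Fact 1 three times, each time treating the other dataset as independent randomness:
$$\int f_1^2\,dP^{\rm E}\lesssim\frac d{N_{\rm E}},\qquad\int f_2^2\,dP^{\rm E}\lesssim\frac{d+d_\Pi}{N_{\rm E}},\qquad\int f_2^2\,dP^\beta\lesssim\frac{d+d_\Pi}{N_{\rm S}}.$$
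By Assumption 1, the last two bounds give
$$\int f_2^2\,dP^{\rm E}\lesssim(d+d_\Pi)\min\Big\{\frac1{N_{\rm E}},\frac\mu{N_{\rm S}}\Big\}\lesssim\frac{d+d_\Pi}M.$$
Since $M\ge N_{\rm E}$, the probability of a disagreement in the block is $O(d/N_{\rm E}+d_\Pi/M)$. Sum over blocks and apply Lemma 1.

**Part (b).** Let $\hat\ell$ be $\ell$ with both laws replaced by their empirical versions. It takes finitely many values, so it has a minimizer $(\hat g,\hat\pi)$. Play $\hat\pi$ within the block.

For each fixed pair, $\mathbb E\hat\ell(g,\pi)=\ell(g,\pi)$. Hence $\mathbb E\hat\ell(\hat g,\hat\pi)\le\varepsilon$. By (6), Assumption 1 and Fact 2,
$$
\begin{aligned}
\mathbb E\,P^{\rm E}\big(E(\hat\pi)\big)&\le\mathbb E\Big[P^{\rm E}(\hat g=0)+\mu P^\beta\big(\{\hat g=1\}\cap E(\hat\pi)\big)\Big]\\
&\le2\varepsilon+O\Big(\frac{d\log N_{\rm E}}{N_{\rm E}}+\frac{\mu(d+d_\Pi)\log N_{\rm S}}{N_{\rm S}}\Big).
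\end{aligned}
$$
Since $N_{\rm S}\ge\mu N_{\rm E}$, we have $\mu/N_{\rm S}\le2/M\le2/N_{\rm E}$ and $\log N_{\rm E}\le\log N_{\rm S}$. Summing over blocks and applying Lemma 1 completes the proof. ∎
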